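\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Pt}{\widetilde{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Repairing Autoregressive Models for Exact Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditioning an autoregressive model on a formal constraint is intractable in general, and practical decoders introduce a bias of unknown size. We show how to exchange this bias for one measurable change of the model, made before any constraint is known. Given the next-token probabilities of an arbitrary model on sequences of length $n$, a budget $S$ and a tolerance $\varepsilon$, we construct a repaired autoregressive model that calls the original as a subroutine. It can be sampled exactly under every satisfiable context-free constraint, in expected time polynomial in the input size, $S$ and $1/\varepsilon$. With probability $1-\varepsilon$, its total variation distance to the original exceeds by at most $\varepsilon$ that of the best distribution of \emph{capacity} at most $S$. This class contains all hidden Markov models with $S$ states, as well as models that no small hidden Markov model approximates. For stationary models, a variant achieves the same comparison in relative entropy. Exactness refers to the repaired model. Relative to the original, the bias is at most twice the distance between the two, on average over the forms that the original itself produces. We also prove that $\Omega(S)$ queries are necessary, and that the class of models whose memory beyond $k$ tokens is bounded by $\rho_k\le 1$ can be repaired at polynomial cost exactly when $\sum_{k<n}\rho_k^2=O(\log n)$.
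\end{abstract}

\section{Introduction}

A musician who asks a sequence model for a passage joining two given phrases is asking for a sample from a conditional distribution. So is a writer who asks for a line of twelve syllables, or a programmer who asks for output in a given grammar. Pachet and Roy \cite{pachet-roy} observed that the procedures in use return something else, and called the discrepancy a hidden inferential bias: valid sequences may be unreachable, and reachable ones may have the wrong probabilities. They proved that computing the probability of a prescribed length is already \#P-hard, and placed the boundary of tractability at the existence of a bounded-state recursion.

This seems to leave two options. The first is to keep the model and approximate the conditioning. Backtracking and particle methods then have guarantees, provided that one has a good approximation of the continuation masses for the constraint at hand \cite{rohatgi,golowich}. The second is to carry out inference in a substitute with finitely many states, such as a Markov model \cite{papadopoulos}, a variable-order model \cite{pachet-vo}, or a hidden Markov model distilled from the network \cite{zhang,sun-meel}. The error then moves into the substitute. Sun and Meel \cite{sun-meel}, who treat nondeterministic automata in this way, note that their guarantees do not bound this error. They ask for extensions to context-free constraints, and for methods that depend less on a hidden Markov model.

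Behind both options lies one question: how much must a model be changed so that it can be conditioned exactly, on every constraint of a rich class?

We show that the change never needs to be appreciably larger than that of the best finite-state substitute, that it can be far smaller, and that it requires no training. From any autoregressive model $P$ we build an autoregressive model $\Pt$ such that, with probability at least $1-\varepsilon$,
\[
\TV(P,\Pt)\le \min_H \TV(P,H)+\varepsilon .
\]
The minimum ranges over all distributions in which the past leaks at most $\log S$ nats about the future, in a sense defined below. The model $\Pt$ has full support. It can be sampled exactly under any satisfiable context-free constraint, ambiguous or not, and under some constraints that are not context-free, such as a repeated section. The expected cost is polynomial in the input size, $S$ and $1/\varepsilon$. We assume nothing about the architecture or the memory of $P$, and we never search for the competitor $H$.

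The construction is short. The repaired model follows the original, but it forgets its context at rare random times, and it is made to forget when the context becomes too informative. The first rule bounds from below the factor by which a context can change the probability of a continuation, and the second bounds it from above. The second rule is designed to discard little beyond what any competitor must also give up. The sampler then adapts the counting method of Meel and de Colnet \cite{meel-decolnet} to weights that factorize only approximately.

We also determine the limits of the approach. Some change of the model is unavoidable unless $\mathrm{NP}=\mathrm{RP}$. The number of queries must grow at least linearly with $S$. For models whose dependence on the tokens more than $k$ steps back is bounded by $(k+1)^{-a}$, repair has polynomial cost precisely when $a\ge 1/2$.

\section{Setup}

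Fix a vocabulary $\Sigma$ with at least two tokens and a length $n\ge2$. Sequences that end early are padded with $\mathtt{eos}$. An autoregressive model $P$ assigns to every prefix $u$ of length less than $n$ a distribution $P(\cdot\mid u)$ on $\Sigma$, whose entries are rationals of at most $\ell$ bits. A \emph{query} returns one such distribution. Products of entries define the probability $P(u)$ of a prefix and the probability $P(y\mid u)$ of a continuation. Running time counts queries and bit operations, and algorithms use fair random bits. We write $\TV$ for total variation distance and $\KL$ for relative entropy, with natural logarithms.

A \emph{segment} is a nonempty word $y$ together with the interval of positions $(s,t]$ that it occupies. A \emph{factorization} $y=y_1\cdots y_k$ splits it into adjacent segments. The marginal $M(y)$ is the probability under $P$ of seeing $y$ at its positions. The model is \emph{stationary} if $M(y)$ does not depend on $s$. In that case $M(y)$ is obtained by running the model from the empty context.

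\begin{definition}[Capacity]
A distribution $H$ on $\Sigma^n$ has capacity at most $S$ if, for every $0<s<n$, there is a function $G_s\ge0$ on $\Sigma^{n-s}$ such that
\[
\sum_v G_s(v)\le S
\qquad\text{and}\qquad
H(uv)\le H(u)\,G_s(v)\quad\text{for all }u\in\Sigma^s,\ v\in\Sigma^{n-s}.
\]
We write $\mathcal H_S$ for the compact set of these distributions.
\end{definition}

The logarithm of the capacity is the maximal leakage \cite{issa} from past to future, at the worst cut. The following examples show its scope.

\begin{enumerate}[label=(\roman*)]
\item A hidden Markov model with $S$ states, possibly time-dependent, has capacity at most $S$. Take for $G_s$ the sum of the laws of the future from each state.
\item The same bound holds if each matrix $(H(uv))_{u,v}$ has rank at most $S$. Among the rows $H(\cdot\mid u)$, choose a basis of maximal volume. By Cramer's rule every row has coefficients in $[-1,1]$, so the sum of the basis rows serves as $G_s$.
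\item The hard model of \cite{pachet-roy} emits a uniform truth assignment, followed by one of two fixed random endings according to whether a formula is satisfied. It has capacity at most $2$: add the two laws of the future obtained by imposing either ending.
\end{enumerate}

\begin{definition}[Constraint circuit]
A constraint circuit is an acyclic circuit in which each gate $g$ has a nonempty scope $I_g\subseteq\{1,\dots,n\}$ and a language $L_g\subseteq\Sigma^{I_g}$. A leaf fixes one token at one position. A union gate takes the union of two children with the same scope. A product gate takes the Cartesian product of two children with disjoint scopes. The output gate has full scope, and its language $L$ is the constraint. The size $m$ is the number of gates. The circuit has width at most $b$ if every scope is a union of at most $b$ intervals.
\end{definition}

All these languages are nonempty, and membership is tested by evaluating the circuit. Unions need not be disjoint. The parsing chart of a context-free grammar, with its empty entries removed, is a circuit of width $1$ and of size polynomial in $n$ and the grammar. This covers nondeterministic automata, unary constraints, prescribed lengths, inpainting, and meter with polynomially bounded weights. The requirement that one section repeat another has width $2$, since the two sections can be built together, one pair of positions at a time.

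\section{The repaired model}

Throughout, $S\ge1$ and $1/\varepsilon\ge2$ are integers. ``Polynomial'' means polynomial in $n$, $|\Sigma|$, $\ell$, $S$ and $1/\varepsilon$, and also in $m$ when a circuit is given. The width $b$ is a constant.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $S$, $\varepsilon$ and query access to any autoregressive model $P$, specifies in expected polynomial time an autoregressive model $\Pt$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The next-token probabilities of $\Pt$ are positive rationals, exactly computable in polynomial time with queries to $P$.
\item For every constraint circuit of width at most $b$, one can sample exactly from $\Pt(\cdot\mid L)$ in expected polynomial time with queries to $P$.
\item With probability at least $1-\varepsilon$,
\[
\TV(P,\Pt)\le\min_{H\in\mathcal H_S}\TV(P,H)+\varepsilon .
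\]
\end{enumerate}
Properties (a) and (b) hold for every outcome of the algorithm. If the marginals $M(y)$ are exactly computable in polynomial time, in particular if $P$ is stationary, there is also a deterministic construction satisfying (a), (b) and
\begin{enumerate}[label=(\alph*),start=4]
\item $\KL(P\,\|\,\Pt)\le\KL(P\,\|\,H)+\varepsilon$ for every $H\in\mathcal H_S$.
\end{enumerate}
\end{theorem}

This section gives the construction and proves (a). Section~\ref{sec:distance} proves (c) and (d), and Section~\ref{sec:exact} proves (b).

Put $\eta=\varepsilon/(4n)$. We first need a way of restarting the model without its context. In the randomized construction, draw $r=4n^4S/\varepsilon^4$ independent sequences $U^1,\dots,U^r$ from $P$, and set, for a segment $y$ on $(s,t]$,
\[
Q^0(y)=\frac1r\sum_{i=1}^r P(y\mid U^i_{1:s}),
\qquad K=2r .
\]
In the deterministic construction, set
\[
Q^0(y)=M(y),
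\qquad K=12D^2,\quad\text{where } D=2n^3S/\varepsilon .
\]
In both cases $Q^0(y)=P(y)$ when $s=0$. Let $Q(y)=(1-\eta)Q^0(y)+\eta|\Sigma|^{-|y|}$. For each starting position, the numbers $Q(y)$ are the prefix probabilities of a distribution with full support.

The central step is to charge a segment for its least favorable factorization:
\begin{equation}\label{eq:omega}
\omega(y)=\min_{y=y_1\cdots y_k}K^{k-1}Q(y_1)\cdots Q(y_k).
\end{equation}
Concatenating optimal factorizations gives the first inequality below. Appending a token to the last piece of an optimal factorization of $y$ gives the second:
\begin{equation}\label{eq:omega-props}
\omega(yy')\le K\,\omega(y)\,\omega(y'),
\qquad
\sum_{a\in\Sigma}\omega(ya)\le\omega(y).
\end{equation}
On single tokens $\omega=Q$, so these values sum to $1$ at each position.

Now define
\[
c(y)=(1-\eta)^{|y|-1}\omega(y),
\qquad
d(y)=c(y)-\sum_{a\in\Sigma}c(ya),
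\]
with $d(y)=c(y)$ if $y$ ends at position $n$. By \eqref{eq:omega-props},
\begin{equation}\label{eq:cd}
\eta\,c(y)\le d(y)\le c(y),
\qquad
c(yy')\le K\,c(y)\,c(y').
\end{equation}
By telescoping, $d$ is a probability distribution on the segments with a given starting position, and $c(y)$ is the probability that the chosen segment begins with $y$.

Starting at any position, draw a segment from $d$, then a fresh one starting just after it, and so on until position $n$. The probability that the result begins with $y$ is
\begin{equation}\label{eq:R}
R(y)=\sum_{y=y_1\cdots y_k}d(y_1)\cdots d(y_{k-1})\,c(y_k).
\end{equation}
The \emph{repaired model} $\Pt$ is this process started at the first position. The term $k=1$ gives
\begin{equation}\label{eq:lower}
\Pt(x)\ge(1-\eta)^{n-1}\omega(x)\qquad(x\in\Sigma^n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $\Pt(a\mid u)=R(ua)/R(u)>0$, with $R=1$ on the empty word. The minimum \eqref{eq:omega} and the sum \eqref{eq:R} are computed by dynamic programming on the position of the last cut. They involve $Q$ only on the subsegments of $y$ and their one-token extensions. These are polynomially many rationals of polynomial length, and each product contains at most $n$ of them. Hence all intermediate values have a common denominator of polynomial length.
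\end{proof}

The next lemma holds for all segments, including those that $P$ would never produce. This is what allows (b) to hold for every constraint.

\begin{lemma}\label{lem:cut}
Let $\kappa=1+K/\eta$. For all adjacent segments $u$ and $v$,
\[
\kappa^{-1}R(u)R(v)\le R(uv)\le\kappa\,R(u)R(v).
\]
\end{lemma}

\begin{proof}
Take a factorization of $u$ with last piece $y$ and a factorization of $v$ with first piece $y'$. Let $w$ be the product of their terms in \eqref{eq:R}. The pair yields two factorizations of $uv$: one keeps $y$ and $y'$ apart, and the other merges them. Every factorization of $uv$ arises exactly once in this way.

The first has term $w\,d(y)/c(y)$, which lies between $\eta w$ and $w$. In the second, a factor at least $c(y)\,\eta\,c(y')$ is replaced by a factor at most $c(yy')$. By \eqref{eq:cd}, its term is at most $(K/\eta)w$. Sum over all pairs, and note that $\eta\ge\kappa^{-1}$.
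\end{proof}

\section{Distance to the original model}\label{sec:distance}

We first show that the randomized construction retains any part of $P$ that is dominated by a product at each cut.

\begin{lemma}\label{lem:retain}
Let $0\le\mu\le P$ be a measure on $\Sigma^n$. Suppose that for every $0<s<n$ there are functions $A_s,G_s\ge0$ with $\sum_uA_s(u)\le1$, $\sum_vG_s(v)\le S$, and $\mu(uv)\le A_s(u)G_s(v)$ whenever $|u|=s$. Then, with probability at least $1-\varepsilon$,
\[
\TV(P,\Pt)\le1-\mu(\Sigma^n)+\varepsilon .
\]
\end{lemma}

\begin{proof}
For $0<s<t\le n$, say that $x$ is \emph{exposed} at $(s,t)$ if
\[
P(x_{s+1:t}\mid x_{1:s})>\max_{i\le r}P(x_{s+1:t}\mid U^i_{1:s}).
\]
Fix $(s,t)$, write $x=uv$ with $|u|=s$, and let $J=\sqrt{r/S}$. The prefixes with $A_s(u)>JP(u)$ have total probability at most $1/J$ under $P$, hence also under $\mu$. For all other prefixes, $\mu(uv)\le JP(u)G_s(v)$.

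For fixed $v$ and for $u$ drawn from $P$, exposure means that one specified member of $r+1$ independent, identically distributed numbers is strictly the largest. This has probability at most $1/(r+1)$. Therefore
\[
\E\,\mu\{x\text{ exposed at }(s,t)\}\le\frac1J+\frac{JS}{r}=2\sqrt{S/r}.
\]
There are at most $n^2/2$ pairs $(s,t)$. The expected $\mu$-mass of the sequences exposed somewhere is thus at most $n^2\sqrt{S/r}=\varepsilon^2/2$. With probability at least $1-\varepsilon$, this mass is at most $\varepsilon/2$.

Let $x$ be nowhere exposed, and take any factorization $x=y_1\cdots y_k$. Then $Q(y_1)\ge(1-\eta)P(y_1)$. Since $K(1-\eta)\ge r$, we also have $KQ(y_j)\ge P(y_j\mid y_1\cdots y_{j-1})$ for $j\ge2$. Multiplying gives $\omega(x)\ge(1-\eta)P(x)$, and \eqref{eq:lower} gives $\Pt(x)\ge(1-\varepsilon/4)P(x)$. Hence
\[
1-\TV(P,\Pt)=\sum_x\min\{P(x),\Pt(x)\}\ge\mu(\Sigma^n)-\frac\varepsilon2-\frac\varepsilon4 . \qedhere
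\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $H$ attain the minimum. Apply Lemma~\ref{lem:retain} to $\mu=\min\{P,H\}$, with $A_s(u)=H(u)$. The mass of $\mu$ is $1-\TV(P,H)$.
\end{proof}

Total variation is uninformative when every competitor makes many small errors along the sequence. The comparison in relative entropy remains meaningful in that case.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $H\in\mathcal H_S$ with $\KL(P\,\|\,H)<\infty$, and put $G_0=H$. For a segment $y$ on $(s,t]$, let $G(y)$ be the sum of $G_s(v)$ over the words $v$ that begin with $y$. Then $H(uy)\le H(u)G(y)$, so every factorization $x=y_1\cdots y_k$ satisfies $H(x)\le\prod_jG(y_j)$.

For $P(x)>0$, let $\Lambda(x)$ be the maximum of $G(y)/M(y)$ over the segments $y$ of $x$. On each interval this ratio has expectation at most $S$ under $P$, so $\E_P\Lambda\le n^2S$. Put $\Lambda'=\max\{\Lambda(x),D\}$. Every segment of $x$ satisfies $Q(y)\ge G(y)/(2\Lambda')$. For a factorization with $k\ge2$ pieces we have $K^{k-1}\ge K^{k/2}$, and so
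\[
K^{k-1}\prod_jQ(y_j)\ge3^{k/2}(D/\Lambda')^kH(x)\ge3(D/\Lambda')^nH(x).
\]
The factorization with one piece gives at least $(1-\eta)P(x)$. By \eqref{eq:lower},
\[
\Pt(x)\ge(1-\eta)^n(D/\Lambda')^n\min\{P(x),3H(x)\}.
\]
Writing $\log_+=\max\{\log,0\}$, we obtain
\[
\log\frac{P(x)}{\Pt(x)}\le2n\eta+\frac{n\Lambda(x)}{D}+\log_+\frac{P(x)}{3H(x)} .
\]
Each of the first two terms has expectation at most $\varepsilon/2$ under $P$. For the third, the quantity $P\log(P/H)-P+H$ is pointwise nonnegative and at least $P\log(P/(3H))$, and its sum over $x$ is $\KL(P\,\|\,H)$.
\end{proof}

\section{Exact conditioning}\label{sec:exact}

We first estimate the probability of a constraint. The use of canonical derivations, random thinning of the chart, and a variance bound by substitution of subtrees is due to Meel and de Colnet \cite{meel-decolnet}, who count unweighted words. Thinning rates that depend on the word also appear in \cite{faster-cfg}. Here the weights do not factorize, and we must check that the factor $\kappa$ does not accumulate along a derivation.

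\begin{lemma}\label{lem:estimate}
Given a constraint circuit of width at most $b$ and $0<\xi\le1/2$, one can estimate $\Pt(L)$ within a factor $1\pm\xi$ with probability at least $9/10$. The running time is polynomial, also in $1/\xi$, on every execution.
\end{lemma}

\begin{proof}
For a word $y$ on any set of positions, let $f(y)$ be the product of $R$ over its maximal intervals. Then $f$ is a probability distribution for each set of positions, and $f=\Pt$ on $\Sigma^n$. Since $R(y)\ge c(y)\ge(\eta/(2|\Sigma|))^{|y|}$, we have $f\ge2^{-B}$ for a polynomially bounded integer $B$. Put
\[
Z_g=\sum_{y\in L_g}f(y),\qquad C=\kappa^{4b},\qquad N=\lceil40m^2/\xi^2\rceil .
\]
Let $h$ be a gate, $y\in L_h$, and $w$ a word on positions outside $I_h$. Separating $y$ from $w$ takes at most $2b$ cuts. By Lemma~\ref{lem:cut}, $f(y,w)$ is within a factor $\kappa^{2b}$ of $f(y)f(w)$. Consequently,
\begin{equation}\label{eq:exchange}
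f(y,w)\le C\,\frac{f(y)}{Z_h}\sum_{y'\in L_h}f(y',w).
\end{equation}

We estimate the numbers $Z_g$ from the leaves upward, with fresh randomness for each gate. Fix $g$, and suppose that each proper descendant $h$ has already received a number $z_h\in[Z_h/4,Z_h]$.

\emph{The estimator.} An \emph{item} is a pair $(h,y)$ with $y\in L_h$, where $h$ is $g$ or a descendant of $g$. An item at a product gate has two children, its restrictions to the two child gates. An item at a union gate has one child, the same word at the first child gate that contains it. Thus each item $i$ is the root of a tree $T(i)$. Incomparable items of this tree have disjoint scopes, so no gate occurs twice and $|T(i)|\le m$.

For $h\ne g$, let $\lambda(h,y)$ be $NCf(y)/z_h$ rounded up to an integer power of two. Let $\lambda=\infty$ at $g$. Define recursively
\[
p^-(i)=\prod_{j\text{ child of }i}p(j),
\qquad
p(i)=\min\{p^-(i),\lambda(i)\},
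\]
where an empty product is $1$. Give each item an independent coin with heads probability $p(i)/p^-(i)$. An item \emph{survives} if all coins in $T(i)$ are heads, which happens with probability $p(i)$. Identifying $x\in L_g$ with the item $(g,x)$, set
\[
Y=\sum_{x\in L_g\text{ surviving}}\frac{f(x)}{p(x)},
\qquad\text{so that}\quad \E Y=Z_g .
\]

\emph{The variance.} For $x,x'\in L_g$, the set $T(x)\cap T(x')$ is closed under taking children. It is therefore a union of trees $T(i)$ whose roots have disjoint scopes. Both words survive with probability $p(x)p(x')/\prod_ip(i)$, the product being over these roots. Unfolding the recursion for $p$ expresses this product as $\prod_{j\in A}\lambda(j)$, where $A\subseteq T(x)\cap T(x')$ is a possibly empty set of items below $g$ with disjoint scopes. Summing over all such sets $A$ gives
\[
\E Y^2\le\sum_{x\in L_g}f(x)\sum_{A\subseteq T(x)}\ \prod_{j\in A}\lambda(j)^{-1}\sum_{x':\,A\subseteq T(x')}f(x').
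\]
Fix $A$ and a word $x'$ with $A\subseteq T(x')$. For each $(h,y)\in A$, replace $y$ by an arbitrary word of $L_h$, and let $F(x')$ be the set of words so obtained. Then $F(x')\subseteq L_g$. Applying \eqref{eq:exchange} once for each item of $A$, and using $z_h\le Z_h$, we get
\[
f(x')\le\prod_{j\in A}\frac{\lambda(j)}N\sum_{x''\in F(x')}f(x'').
\]
Distinct words $x'$ agree on the scopes of $A$, so they differ elsewhere, and their sets $F(x')$ are disjoint. The sum over $x'$ is therefore at most $Z_g\prod_{j\in A}(\lambda(j)/N)$. It follows that
\[
\E Y^2\le Z_g^2(1+1/N)^m\le Z_g^2(1+2m/N).
\]
By Chebyshev's inequality, $Y\in(1\pm\xi)Z_g$ except with probability $1/(20m)$. In that case $z_g=Y/2$ lies in $[Z_g/4,Z_g]$, as the induction requires.

\emph{The running time.} Survivors are listed bottom-up, and a coin is tossed only when all children of its item have survived. At a proper descendant $h$, the expected number of survivors is at most $\sum_y\lambda(h,y)\le8NC$. We abort and return $0$ if one of these lists exceeds $160m^2NC$ items, which has probability at most $1/(20m)$. We also abort if $Y\notin[2^{-B-1},2]$, which does not occur when $Y$ is accurate. Summing over the $m$ gates, the total failure probability is at most $1/10$.

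With these stopping rules, all lists have polynomial length on every execution. Every $p(i)$ is a power of two with a polynomially bounded exponent, being a product of at most $n$ values of $\lambda$. Each coin thus needs polynomially many fair bits, and all arithmetic has polynomial cost.
\end{proof}

Next we turn the estimates into a sampler, following Jerrum, Valiant and Vazirani \cite{jvv}. The remaining error is removed by an exhaustive computation that is run very rarely, a device used by G\"obel, Liu, Manurangsi and Pappik \cite{gobel}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $Z(u)$ be the $\Pt$-mass of the words of $L$ that begin with $u$. Deleting the leaves that contradict $u$ and simplifying either shows that $Z(u)=0$ or gives a circuit for these words, of no larger size or width. Put $\widehat Z(u)=Z(u)$ if $Z(u)=0$ or $|u|=n$. Otherwise let $\widehat Z(u)$ be the median of $k$ independent runs of Lemma~\ref{lem:estimate} with $\xi=1/(3n)$, where the odd number $k$ is chosen below.

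Regard these values as a table of independent entries, computed on demand. A median is inaccurate with probability at most $2^k10^{-k/2}\le2^{-k/2}$. So the whole table is accurate except with probability at most $\beta=|\Sigma|^n2^{-k/2}$.

A \emph{trial} starts at the empty word $\varnothing$ and moves from $u$ to $ua$ with probability
\[
\frac{\widehat Z(ua)}{(1+1/n)\,\widehat Z(u)} .
\]
It fails with the remaining probability. It also fails if these numbers are undefined or sum to more than $1$. On an accurate table the latter cannot happen, since $(1+\xi)/(1-\xi)\le1+1/n$. The product then telescopes, and each $x\in L$ is reached with probability $\Pt(x)/((1+1/n)^n\widehat Z(\varnothing))$.

Let $\nu(x)$ be the overall probability that a trial reaches $x\in\Sigma^n$. It vanishes outside $L$. Averaging over the table shows that there is a number $\theta$, independent of $x$, with
\[
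\theta\Pt(x)\le\nu(x)\le\theta\Pt(x)+\beta\quad(x\in L),
\qquad
\theta\Pt(L)\ge(1-\beta)/4 .
\]

The vector $\nu$ can be computed exactly in time $2^{\tau}k^{O(1)}$, where $\tau$ is polynomially bounded and \emph{does not depend on $k$}. Indeed, enumerating the random bits of one run of Lemma~\ref{lem:estimate} gives its law. The law of the median is supported on the same values and is given by binomial tail sums. Finally, $\nu(x)$ is an expectation over at most $n|\Sigma|+1$ independent entries of the table. We take the integer $\tau\ge1$ large enough that this time bound also covers the expected cost of the correction below.

Set $\alpha=2^{-\tau}$, and choose a polynomially bounded $k$ with $\beta2^B\le\alpha$. A \emph{round} runs a trial with probability $1-\alpha$. With probability $\alpha$, it instead computes $\nu$ and $\theta'=\max_{x\in L}\nu(x)/\Pt(x)$, and returns $x\in L$ with probability
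\[
\frac{1-\alpha}{\alpha}\bigl(\theta'\Pt(x)-\nu(x)\bigr),
\]
failing otherwise. These numbers are nonnegative. Their sum is at most $(\theta'-\theta)/\alpha\le\beta2^B/\alpha\le1$.

A round thus returns each $x\in L$ with probability exactly $(1-\alpha)\theta'\Pt(x)$. It succeeds with probability at least $1/16$, and its expected cost is polynomial. Repeating independent rounds until one succeeds gives an exact sample from $\Pt(\cdot\mid L)$.
\end{proof}

\section{Inpainting, meter, and the remaining bias}

All conditionals of $\Pt$ come from one joint distribution, and every admissible sequence has positive probability. It remains to compare them with the conditionals of $P$.

Call a partition of $\Sigma^n$ a \emph{system of forms}. For inpainting with a given mask, the form of a sequence is its visible part. For verse, it may be the list of syllable counts of its lines. There can be exponentially many forms, each of exponentially small probability, so rejection sampling from $P$ is of no use in general.

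\begin{corollary}\label{cor:forms}
Let $\Delta=\TV(P,\Pt)$.
\begin{enumerate}[label=(\roman*)]
\item For every system of forms,
\begin{equation}\label{eq:forms}
\sum_LP(L)\,\TV\bigl(P(\cdot\mid L),\Pt(\cdot\mid L)\bigr)\le2\Delta .
\end{equation}
\item The number $\Delta$ can be estimated to additive error $\xi$, with probability at least $9/10$, from $O(\xi^{-2})$ unconstrained samples of $P$, at polynomial cost per sample.
\end{enumerate}
\end{corollary}

\begin{proof}
For $x\in L$,
\[
|P(x)-P(L)\Pt(x\mid L)|\le|P(x)-\Pt(x)|+\Pt(x\mid L)\,|\Pt(L)-P(L)| .
\]
Summing over $x$ and $L$ gives (i). For (ii), $\Delta$ is the expectation under $P$ of $\max\{0,1-\Pt(x)/P(x)\}$. This quantity lies in $[0,1]$ and is computable by Theorem~\ref{thm:main}(a).
\end{proof}

One measurement therefore bounds the average bias for all masks and all metrical systems at once. Inequality \eqref{eq:forms} holds for any two distributions, and we use it below in that generality.

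\begin{remark}
Unless $\mathrm{NP}=\mathrm{RP}$, Theorem~\ref{thm:main} cannot hold with zero excess distance, nor with a running time polynomial in $\log(1/\varepsilon)$, even for $S=2$. Take the model of \cite{pachet-roy} for a satisfiable formula in $j$ variables, and let $L$ be the constraint of length $j+1$. Then $P(L)\ge2^{-j}$, and $P(\cdot\mid L)$ is supported on satisfying assignments. If $\Delta\le2^{-j-2}$, then by \eqref{eq:forms} a sample from $\Pt(\cdot\mid L)$ satisfies the formula with probability at least $1/2$.
\end{remark}

\section{Comparison with finite-state substitutes}

By Theorem~\ref{thm:main}(c), the repaired model is essentially as close to $P$ as the best hidden Markov model with $S$ states. The next result shows that it can be much closer than any hidden Markov model of polynomial size. The proof uses the standard discrepancy bound for the inner product \cite{chor-goldreich}.

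\begin{theorem}\label{thm:hmm}
For $h\ge8$ and $n=h(2h+1)$, there is a binary model $P$ of capacity at most $2$, with polynomial-time next-token probabilities, such that every hidden Markov model $H$ with at most $2^{h/8}$ states satisfies
\[
\TV(P,H)\ge1-2h\,2^{-h/8}-(3/4)^h .
\]
\end{theorem}

\begin{proof}
The model emits $h$ independent blocks. Each consists of uniform words $y,z\in\{0,1\}^h$, followed by the check bit $\langle y,z\rangle\bmod2$. Given any prefix, the rest of the current block has at most twice its uniform probability, and later blocks are independent of it. So the capacity is at most $2$.

In a given block, call a value of $y$ or of $z$ \emph{heavy} if $H$ emits it with probability more than $2^{-3h/4}$ from some hidden state immediately preceding it, and \emph{light} otherwise. Each of the $2h$ words has at most $2^{7h/8}$ heavy values. Let $F$ be the event that all words are light and all check bits are correct. Then $P(F)\ge1-2h2^{-h/8}$.

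Condition $H$ on its state at the start of a block. For light $y$, let $A_\sigma(y)$ be the probability of emitting $y$ and reaching state $\sigma$. For light $z$, let $B_\sigma(z)=H(z0\mid\sigma)-H(z1\mid\sigma)$. Set both to zero on heavy values. Each vector has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $2^{-3h/4}$, hence $\ell_2$ norm at most $2^{-3h/8}$. The matrix $((-1)^{\langle y,z\rangle})$ has operator norm $2^{h/2}$. Therefore
\[
\Pr[\text{light, correct}]-\Pr[\text{light, incorrect}]
=\sum_{\sigma,y,z}A_\sigma(y)B_\sigma(z)(-1)^{\langle y,z\rangle}
\le2^{-h/8}\le\tfrac12 .
\]
From any state, a block is thus light and correct with probability at most $3/4$. Hence $H(F)\le(3/4)^h$.
\end{proof}

For this model, Theorem~\ref{thm:main} with $S=2$ gives $\TV(P,\Pt)\le\varepsilon$ with probability at least $1-\varepsilon$. The check bit is expensive to compute with an automaton, but it carries only one bit of information. The repaired model leaves the computation to $P$ and pays only for the information.

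\section{Repairable and unrepairable models}

We now locate the boundary for models with fading memory. Let $1\ge\rho_0\ge\rho_1\ge\dots\ge0$. A model has \emph{memory profile} $\rho$ if
\[
P(a\mid u)\le e^{\rho_k}P(a\mid u')
\]
for all tokens $a$, whenever $u$ and $u'$ have the same length and share their last $k$ tokens. Put $W_n=\sum_{k<n}\rho_k^2$. Square sums of this kind also govern the uniqueness criterion of Johansson and \"Oberg for chains of infinite order \cite{johansson-oberg}.

The lower bound applies to a notion of repair much weaker than that of Theorem~\ref{thm:main}.

\begin{definition}[Repair procedure]
A repair procedure for a class of models has query access to a member $P$. It first fixes a distribution $\Pt$ such that $\TV(P,\Pt)\le1/8$ with probability at least $3/4$. Given a suffix $z$, it then samples from $\Pt$ conditioned on ending with $z$; any output is allowed if that event has probability zero. Its cost is the largest expected total number of queries, over all $P$ and $z$.
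\end{definition}

\begin{theorem}\label{thm:threshold}
Let $\rho$ be a memory profile.
\begin{enumerate}[label=(\roman*)]
\item If $P$ has profile $\rho$ and $S\ge ne^{W_n}/\varepsilon$, the randomized construction of Theorem~\ref{thm:main} gives $\TV(P,\Pt)\le2\varepsilon$ with probability at least $1-\varepsilon$.
\item If $W_n\ge200$ and $h=\lfloor W_n/100\rfloor$, every repair procedure for the binary models of profile $\rho$ and capacity at most $2^h$ has cost at least $(2^h-8)/64$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that two distributions satisfy $e^{-\delta}q\le p\le e^{\delta}q$. Taking the $q$-expectation of $(p/q-e^{-\delta})(p/q-e^{\delta})\le0$ gives $\sum p^2/q\le2\cosh\delta-1\le e^{\delta^2}$. Applying this token by token, for any two prefixes $u,u'$ of the same length,
\[
\sum_v\frac{P(v\mid u)^2}{P(v\mid u')}\le e^{W_n},
\]
where $v$ ranges over the common support of their continuations. The marginal $M(v)$ is an average of the numbers $P(v\mid u')$. By convexity, at each cut the ratio $P(v\mid u)/M(v)$ has expectation at most $e^{W_n}$ under $P$.

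Let $\mu$ be the restriction of $P$ to the sequences for which this ratio is at most $S$ at every cut. By Markov's inequality its mass is at least $1-\varepsilon$. Lemma~\ref{lem:retain} applies with $A_s(u)=P(u)$ and $G_s(v)=SM(v)$.

(ii) Take $\Sigma=\{-1,1\}$. For $h<t\le n$, put $\gamma_t=\lfloor n\rho_{t-1}/4\rfloor/n$, and draw independent uniform signs $\sigma_t(u)$ for all $u\in\Sigma^h$. The model emits a uniform word $u\in\Sigma^h$, and then a suffix $z$ of independent tokens with
\[
P(z_t=1\mid u)=\tfrac12\bigl(1+\gamma_t\sigma_t(u)\bigr).
\]
It has profile $\rho$, because $\log\frac{1+\gamma_t}{1-\gamma_t}\le4\gamma_t\le\rho_{t-1}$. It is a hidden Markov model with $2^h$ states, so its capacity is at most $2^h$. Moreover,
\[
\Gamma=\sum_{t>h}\gamma_t^2\ge\frac{W_n-h}{16}-\frac12 .
\]

Draw the signs, and then $uz$ from $P$. The posterior probability of a word $u'\ne u$ given $z$ is at most $\min\{1,P(z\mid u')/P(z\mid u)\}\le\sqrt{P(z\mid u')/P(z\mid u)}$. The expectation of the last expression is
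\[
\prod_{t>h}\frac{1+\sqrt{1-\gamma_t^2}}2\le e^{-\Gamma/4}.
\]
An exact posterior sample therefore differs from $u$ with probability at most $2^he^{-\Gamma/4}\le e^{1/8-W_n/120}\le1/4$.

Now run a repair procedure of cost $q$ on the suffix $z$. Its first stage fails with probability at most $1/4$. When that stage succeeds, \eqref{eq:forms} bounds the average distance to the exact posterior by $1/4$. The procedure exceeds $8q$ queries with probability at most $1/8$. So it recovers $u$ within $8q$ queries with probability at least $1/8$.

On the other hand, $z$ is uniform and independent of $u$, and the signs $\sigma(u')$ for $u'\ne u$ are uniform and independent given $(u,z)$. Until the procedure queries a prefix beginning with $u$, its execution can be coupled with one in which all signs are independent of $(u,z)$. In that execution it queries or returns $u$ within $8q$ queries with probability at most $(8q+1)2^{-h}$. Hence $(8q+1)2^{-h}\ge1/8$.
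\end{proof}

\begin{corollary}
The binary models of profile $\rho$ admit repair procedures of cost polynomial in $n$ if and only if $W_n=O(\log n)$. For $\rho_k=(k+1)^{-a}$ with $a\ge0$, this holds if and only if $a\ge1/2$.
\end{corollary}

\begin{proof}
For sufficiency, use part (i) with $\varepsilon=1/16$, together with Theorem~\ref{thm:main}(b). Here $\ell$ is taken to be polynomial in $n$. Necessity follows from part (ii), whose models have $\ell=O(\log n)$.
\end{proof}

\begin{corollary}
For $h\ge2$, $S=2^h$ and $n=100h$, every repair procedure for the binary models of capacity at most $S$ has cost at least $(S-8)/64$.
\end{corollary}

\begin{proof}
Take $\rho_k=1$ for all $k$ in part (ii).
\end{proof}

\section{Discussion}

These results separate two causes of hardness in constrained generation. A model may hide a difficult computation behind an event of negligible probability, as in the reduction of \cite{pachet-roy}. When the capacity is small, an arbitrarily small repair removes this obstacle. Alternatively, a model may transmit a large amount of information from past to future on its typical sequences, as in Theorem~\ref{thm:threshold}(ii). No efficient query procedure can then supply a nearby model that can be conditioned.

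The guarantees have limits. For a single constraint that is very unlikely under $P$, the repaired conditional can be far from the original one, since Corollary~\ref{cor:forms} controls an average over forms. A model that copies long passages may be far from every distribution of polynomial capacity, and Theorem~\ref{thm:main} then promises only to match this weak benchmark. The comparison in relative entropy requires segment marginals. Finally, the polynomials have high degree and the exact sampler has a rare exponential branch, so we make no claim of practical efficiency. The distance $\Delta$ can nevertheless be estimated without running that sampler. By Theorem~\ref{thm:main}(c), $\Delta-\varepsilon$ is also, with probability at least $1-\varepsilon$, a lower bound on the error of every hidden Markov model with $S$ states, however it is trained.

\section{Conclusion}

Any autoregressive model can be converted, from its next-token probabilities alone, into one that is exactly conditionable on all satisfiable context-free constraints, in expected time polynomial in the input size, a budget $S$ and $1/\varepsilon$. Up to $\varepsilon$, and with high probability, the conversion changes the model no more in total variation than the best substitute of capacity $S$ would. The repaired model covers all admissible sequences and gives them mutually consistent probabilities, and it need not have a small state space. Its departure from the original is a single number, which is fixed before any constraint is chosen and can be estimated from unconstrained samples.

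\end{document}
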